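# An Optimal-Regret Quadratic-Time Algorithm for Online Eigenvector Learning against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In online eigenvector learning, a learner picks a unit vector in each of $T$ rounds and pays its quadratic form under an $n\times n$ loss matrix. Hazan, Kale and Warmuth asked whether the regret of Matrix Hedge is attainable in $O(n^2)$ time per round. Against an adversary that reacts to past plays, the fastest known methods recompute a matrix function in every round, at cost $\widetilde O(n^2T^{1/4})$. We give an algorithm, DYAD, that warm-starts occasionally and otherwise tracks the losses by low-accuracy proximal steps over dyadic intervals. These steps are applied to many independent samples at once by fast matrix multiplication. Against any adaptive adversary, the expected regret is $O(\sqrt{\mathbb E L^*\log n}+\log n)$, where $L^*$ is the loss of the best vector. A corresponding bound holds with high probability. The amortized time per round is $O(n^2)$ once $n$ and $T$ both exceed a fixed power of $\log(nT)$. We also prove that, in high dimension, any learner limited to $q$ matrix-vector products per round has regret $\Omega(T/q^2)$. This is tight up to logarithmic factors for $q\le T^{1/4}$, and it separates adaptive from oblivious adversaries.

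## 1. Introduction

Online learning of eigenvectors underlies online principal component analysis, variance minimization (Warmuth & Kuzmin, 2006) and primal-dual methods for semidefinite programming (Arora & Kale, 2007). In round $t$ the learner plays a random unit vector $x_t\in\mathbb R^n$, receives a symmetric matrix $0\preceq L_t\preceq I$, and pays $c_t=x_t^\top L_tx_t$. Its regret is

$$
R_T=\widehat L-L^*,\qquad \widehat L=\sum_{t=1}^Tc_t,\qquad L^*=\lambda_{\min}\Big(\sum_{t=1}^TL_t\Big).
$$

Matrix Hedge attains the optimal bound $O(\sqrt{L^*\log n}+\log n)$, using an eigendecomposition in every round. Hazan et al. (2010) asked whether $O(n^2)$ time per round, the cost of reading $L_t$, is enough.

For *oblivious* losses, which are fixed in advance, a recent preprint obtains nearly optimal regret with one matrix-vector product per round (arXiv:2612.21107). In games and feedback systems, however, the losses are *adaptive*: they depend on earlier plays. For this case Allen-Zhu & Li (2017) and Carmon et al. (2019) obtain regret $\widetilde O(\sqrt T)$ with $\widetilde O(T^{1/4})$ products per round. Whether quadratic time suffices has remained open.

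There are two obstacles. First, an adaptive adversary can penalize every direction that it has seen, so the learner needs a fresh sample in each round. Second, these samples cannot simply be prepared in advance, because ignoring the last $d$ losses raises the regret to order $\sqrt{dT}$.

Our approach comes from the single-loop bilevel method of Gong et al. (2024). They show that a slowly drifting inner problem need not be solved accurately at each step. After a warm start, it is enough that the inner iterate stay within a constant radius at all times and that its error be small in aggregate. We treat the cumulative loss as the drifting outer variable, and the Matrix Hedge distribution as the inner solution. Samples are drawn in bulk from an outdated distribution, and a coarse tracker corrects them as new losses arrive. We obtain three results.

- DYAD attains the first-order regret of Matrix Hedge against adaptive adversaries, in expectation and with high probability, without knowing $L^*$.
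- Its amortized cost per round is always $\widetilde O(n^2)$. The expected cost is $O(n^2)$ unless one of $n,T$ is polylogarithmic in the other. This answers the question of Hazan et al. for sampled plays against adaptive adversaries, in amortized form.
- With $q$ matrix-vector products per round, regret $\Omega(T/q^2)$ is unavoidable in high dimension. So the factor $T^{1/4}$ in earlier work cannot be removed by using fewer products. DYAD removes it by computing many products together.

## 2. Related Work

**Online Eigenvector Learning.** Matrix Hedge and its analysis through the Golden–Thompson inequality are due to Tsuda et al. (2005), Warmuth & Kuzmin (2006) and Arora & Kale (2007). Perturbed-leader methods avoid eigendecompositions but lose a power of $n$ in regret (Garber et al., 2015; Kotłowski & Warmuth, 2015). The closest works are Allen-Zhu & Li (2017) and Carmon et al. (2019). They use our adversary model and reduce a round to roughly one approximate eigenvector computation. The one-product method of arXiv:2612.21107 also needs only linear memory, but it assumes oblivious losses. Appendix A compares the bounds.

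**Tracking under Drift.** Cutler et al. (2023) analyze gradient methods that follow a moving minimizer. Gong et al. (2024) use this view to remove the nested loop from bilevel optimization. We borrow their warm-start design and their two-part control of the inner variable, although none of their lemmas applies here directly. Our tracker uses the three-point inequality for proximal steps (Chen & Teboulle, 1993), with relative errors in the spirit of Rockafellar (1976). The decreasing learning rate follows Auer et al. (2002).

**Batching and Query Lower Bounds.** Our stack of dyadic intervals is the logarithmic method of Bentley & Saxe (1980). Delaying work to exploit fast matrix multiplication is familiar from linear programming (Cohen et al., 2019). Simchowitz et al. (2018) prove matrix-vector lower bounds for finding many eigenvectors offline, and Braverman et al. (2020) obtain such bounds for one eigenvalue by conditioning Wishart matrices. We prove an offline bound of this kind directly, and show that an adaptive adversary forces the learner to solve the offline problem.

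## 3. Preliminaries, Notations and Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_1$ for the trace norm. Let $n\ge2$ and $\delta\in(0,1/2]$. The notation $\widetilde O$ hides powers of $\log(nT/\delta)$. For a set $J$ of rounds, let $B_J=\sum_{t\in J}L_t$ and $C_J=\sum_{t\in J}c_t$. The Matrix Hedge density and its potential are

$$
X_\eta(Y)=\frac{e^{-\eta Y}}{\operatorname{tr}e^{-\eta Y}},\qquad F_\eta(Y)=-\frac1\eta\ln\frac{\operatorname{tr}e^{-\eta Y}}n .
$$

**Assumption 3.1 (Adaptive adversary).** Each $L_t$ satisfies $0\preceq L_t\preceq I$. It is an arbitrary function of $x_1,\dots,x_{t-1}$ and of randomness independent of the learner's.

**Remark:** The losses may be dense and of full rank. The adversary cannot be allowed to see $x_t$, since $L_t=x_tx_t^\top$ would force linear regret.

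**Assumption 3.2 (Cost model).** Exact real arithmetic, comparisons, elementary functions, and uniform or Gaussian random numbers have unit cost.

**Remark:** We fix $\omega=2.38$. Two $m\times m$ matrices can then be multiplied in $O(m^\omega)$ operations (Coppersmith & Winograd, 1990). The argument works for any exponent below $5/2$.

## 4. Algorithm and Theoretical Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** The usual reduction from adaptive to oblivious adversaries runs $T$ independent copies of a learner and uses each copy once. Every loss must then be applied to every remaining copy, which costs $n^2T^{\omega-2}$ per round for $T\le n$. Known rectangular multiplication bounds make this nearly quadratic only when $T$ is a small power of $n$. We need a tracker that moves a sample through $\ell$ rounds with far fewer than $\ell$ products.

**Algorithm Design.** DYAD moves a sample through an interval of length $\ell$ by one approximate proximal step on the *sum* of its losses. This step is a polynomial of degree about $\sqrt\ell$. We apply it to $\ell$ samples together, at a cost per sample of about

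$$
n^2\,\ell^{\omega-3}\sqrt\ell=n^2\ell^{\,\omega-5/2}.
$$

These costs are summable over $\ell=1,2,4,\dots$ because $\omega<5/2$.

The rounds are grouped into epochs $k=1,2,\dots$, with parameters

$$
a=1+\ln n,\quad \zeta=\frac{\delta}{256nT^2},\quad h_k=1+\frac{k-1}a,\quad \gamma_k=\frac1{16h_k},\quad \eta_k=\frac{\gamma_k}2,\quad b_k=\Big\lceil\frac Tk\Big\rceil .
$$

We drop $k$ when the epoch is fixed. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. For each level $j\ge0$, put $d_j=\lceil\sqrt{(j+1)2^{j-1}}\rceil$ and

$$
\rho_j=\gamma\,\frac{j+2}{j+1},\qquad r_j(x)=\frac{\mathsf T_{d_j}(1-2^{1-j}x)}{\mathsf T_{d_j}(1+2^{1-j})},\qquad p_j(x)=\frac{1-r_j(x)^2}{1+x}.
$$

Since $r_j(-1)=1$, the function $p_j$ is a polynomial. It approximates $1/(1+x)$.

The completed rounds of an epoch are kept on a stack of intervals. Their lengths are distinct powers of two, with the longest at the bottom. The node for $J$ stores $B_J$, $C_J$ and a queue of pairs $(v,w)$, where $v$ is a sample and $w$ is its corrected version. Node $0$ lies below the stack and holds the sampler of Lemma 4.4.

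> **Algorithm 1: Draw$(i)$**
>
> 1. If $i=0$ and its queue is empty, fill the queue with pairs $(v,v)$ from $b_k$ new samples.
> 2. If $i\ge1$ and its queue is empty, let $J$ be its interval, with $|J|=2^j$. Call Draw$(i-1)$ exactly $2^j$ times. Update all these pairs in one batch by
> $$w\leftarrow w-\rho_j\,p_j(\rho_jB_J)\,(B_Jw-C_Jv),\tag{1}$$
> and put them in the queue.
> 3. Remove and return the first pair in the queue of node $i$.

> **Algorithm 2: DYadic Approximate Descent (DYAD)**
>
> Input: $T,\delta$. Set $t=1$. For $k=1,2,\dots$, until $T$ rounds have been played:
>
> 1. *Warm start.* Set up the sampler for $X_{\eta_k}(\sum_{s<t}L_s)$. Empty the stack and all queues. Set $C=\mathrm{len}=\mathrm{rej}=0$.
> 2. While $t\le T$, $C<h_k$ and $\mathrm{rej}\le16(\mathrm{len}+\ln(1/\zeta))$:
>    - Draw a proposal $(v,w)$ from the top node. Accept it with probability $\|w\|^2/(1+2\gamma_kC)^2$.
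>    - If it is rejected, increase $\mathrm{rej}$ by one.
>    - If it is accepted, play $x_t=w/\|w\|$ and receive $L_t$. Push a node for $\{t\}$. While the top two intervals have equal length, merge them and discard their queues. Add $c_t$ to $C$, and increase $\mathrm{len}$ and $t$ by one.

The first proposal of an epoch is always accepted, so the number $K$ of epochs is at most $T$.

**Difference between DYAD and Carmon et al. (2019).** Their method applies an accurate exponential of the current cumulative loss to one vector per round. The matrix changes each round, which prevents batching. DYAD uses an accurate exponential only for its warm starts. Its other solves have relative error $(j+2)^{-2}$ at level $j$, independently of $n$, $T$ and $\delta$.

### 4.2 Main Results

#### 4.2.1 Guarantees in Expectation

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, Algorithm 2 satisfies*

$$
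\mathbb ER_T=O\big(\sqrt{\mathbb EL^*\,\log n}+\log n\big).
$$

*It always uses $\widetilde O(n^2T)$ operations. Both in expectation and with probability at least $1-\delta$, the number of operations is*

$$
O(n^2T)+\widetilde O\big(n^2T^{0.94}+n^{1.38}T\big).
$$

**Remark:** The last bound is $O(n^2T)$ once $\min\{n,T\}\ge\ln^c(nT/\delta)$ for an absolute constant $c$. The regret is optimal up to a constant, because diagonal losses encode prediction with $n$ experts.

#### 4.2.2 High Probability Guarantees

**Theorem 4.2.** *Under the same assumptions, fix any $\bar L\ge0$. With probability at least $1-\delta$, either $L^*>\bar L$ or*

$$
R_T=O\big(\sqrt{\bar L\log(n/\delta)}+\log(n/\delta)\big).
$$

**Remark:** The algorithm does not use $\bar L$. The choice $\bar L=T$ recovers the order of the worst-case bound of Carmon et al. (2019).

#### 4.2.3 A Lower Bound on Matrix-Vector Products

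A *$q$-product learner* sees its own losses $c_t$ and makes at most $qT$ queries in total. Each query returns the product of a chosen linear combination of past loss matrices with a chosen vector. Computation, memory and randomness are unrestricted.

**Theorem 4.3.** *Let $q\ge1$ be an integer and let $n\ge2^{16}(q+1)^3T$. There is an adversary satisfying Assumption 3.1 for which $L^*=0$ always, and against which every $q$-product learner has*

$$
\mathbb ER_T\ge\frac{T}{1152\,(q+1)^2}.
$$

**Remark:** Carmon et al. (2019) obtain regret $O(\eta^{-1}\log n+\eta T)$ with $\widetilde O(1+\sqrt{\eta T})$ products per round. For $n$ a sufficiently large polynomial in $T$, the optimal regret with $q$ products is therefore $\widetilde\Theta(\sqrt T+T/q^2)$. Minimax regret needs $\widetilde\Omega(T^{1/4})$ products per round, and the bound of Theorem 4.1 needs $\widetilde\Omega(\sqrt T)$.

### 4.3 Proof Sketch

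We state the four lemmas behind Theorems 4.1 and 4.2. Appendices B–E contain all proofs.

**Lemma 4.4 (Warm start).** *Let $0\preceq Y\preceq TI$ and $0<\eta\le1$, and let the integer $b\ge1$ satisfy $\eta T\le ab$. There is a sampler with a randomized set-up such that:*

1. *Given the set-up, the samples $v$ are i.i.d. unit vectors. With probability at least $1-\zeta$ the set-up is* good, *meaning that $\widehat X=\mathbb E[vv^\top\mid\text{set-up}]$ satisfies $\|\widehat X-X_\eta(Y)\|_1\le\zeta$.*
2. *The set-up and each batch of $b$ samples cost $\widetilde O(n^2b^{\omega-3/2}+n^{\omega-1}b)$.*

Fix an epoch, let $Y$ be the sum of the losses before it, and put $V=\widehat X^{1/2}$. Then $\|V\|_F=1$. A *prefix* $P$ is an initial segment of the rounds of the epoch. After $P$, the stack applies a linear map $v\mapsto M_Pv$. Define

$$
W_P=M_PV,\qquad \Delta_P=F_\eta(Y+B_P)-F_\eta(Y).
$$

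Write $W_t=W_P$ when $P$ is the prefix just before round $t$. These matrices appear only in the analysis. Finally, define

$$
f_t(U)=\langle U,L_tU\rangle-2c_t\langle U-V,V\rangle,\qquad e_t=\min_U\Big\{f_t(U)+\frac{\|U-W_t\|_F^2}{2\gamma}\Big\},
$$

and $f_J=\sum_{t\in J}f_t$. The function $f_t$ is convex. Its linear term accounts for the normalization of the played vector.

**Lemma 4.5 (Tracking).** *For every prefix $P$ and every $U\in\mathbb R^{n\times n}$,*

$$
\sum_{t\in P}e_t+\frac{\|U-W_P\|_F^2}{2\gamma}\le f_P(U)+\frac{\|U-V\|_F^2}{\gamma}.
$$

**Remark:** The inequality holds on every sample path, so adaptivity does not affect it. All merges and inexact solves together cost only a factor of two in the step size.

**Lemma 4.6 (Two-part control).** *If the set-up is good, every prefix $P$ satisfies the following.*

1. *If $\Delta_P\le h/4$, then $\|W_P-(I+\gamma B_P)^{-1}V\|_F\le1/2$ and $\|W_P\|_F\ge15/32$.*
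2. *$\sum_{t\in P}e_t\le\Delta_P+1/2$.*

**Remark:** This plays the role of the lower-level estimate of Gong et al. (2024). The constant-radius bound keeps rejection sampling efficient, and the cumulative bound controls the regret.

**Lemma 4.7.** *There is an event $\mathcal E$ of probability at least $1-2T\zeta$ on which $K\le1+\sqrt{8aT}$ and*

$$
R_T\le\Xi+O\Big(a+\sqrt{a(\widehat L+L^*)}\Big).
$$

*Here $\Xi=\sum_t\beta_t(c_t-\bar c_t)$, where $\bar c_t=\mathbb E[c_t\mid\mathcal G_t]$ for the filtration of Lemma B.4, and $\beta_t\in[0,2]$ is $\mathcal G_t$-measurable.*

**Remark:** Taking expectations gives the regret bound of Theorem 4.1, and a tail bound for $\Xi$ gives Theorem 4.2. The bound on $K$ keeps the warm-start batches large.

## 5. Conclusion

Coarse tracking lets an online learner prepare independent samples in batches. With fast matrix multiplication, this gives the regret of Matrix Hedge against adaptive adversaries in amortized quadratic time, although polynomially many matrix-vector products per round are necessary. The result is asymptotic and assumes exact arithmetic. It leaves open a worst-case time bound for each round, and the variant in which the learner must write out a density matrix instead of a sample.

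## A. Comparison Table of Online Eigenvector Algorithms

| Method | Adversary | Regret | Time per round, dense losses |
|---|---|---|---|
| Matrix Hedge | adaptive | $O(\sqrt{L^*\log n}+\log n)$ | $\widetilde O(n^\omega)$ |
| Allen-Zhu & Li (2017) | adaptive | $\widetilde O(\sqrt T)$ | $\widetilde O(\min\{n^2T^{1/4},n^\omega\})$ |
| Carmon et al. (2019) | adaptive | $O(\sqrt{T\log n})$ | $\widetilde O(n^2T^{1/4})$ |
| arXiv:2612.21107 | oblivious | $\widetilde O(\sqrt T)$ | $O(n^2)$ |
| DYAD | adaptive | $O(\sqrt{L^*\log n}+\log n)$ | $O(n^2)$ amortized, if $\min\{n,T\}\ge\operatorname{polylog}(nT)$ |

## B. Auxiliary Lemmas

**Lemma B.1 (Potential).** *For symmetric $Y$, the value $F_\eta(Y)$ is nonincreasing in $\eta$ and is at most $\lambda_{\min}(Y)+\eta^{-1}\ln n$. For $B\succeq0$, the increment $\Delta=F_\eta(Y+B)-F_\eta(Y)$ satisfies*

$$
0\le\Delta\le\|B\|,\qquad e^{-\eta\Delta}\le\operatorname{tr}\big(X_\eta(Y)e^{-\eta B}\big).
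$$

*Proof.* Monotonicity is the power mean inequality. The upper bound keeps one term of the trace. The bounds on $\Delta$ follow from Weyl's inequalities. The last claim is the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$. ∎

**Lemma B.2 (Batching).** *A polynomial of degree $d\ge1$ in an $n\times n$ matrix can be applied to $b$ vectors in $O(dn^2b^{\omega-2}+n^{\omega-1}b)$ operations.*

*Proof.* If $b\le n$, use Horner's rule. Each step consists of $\lceil n/b\rceil^2$ products of $b\times b$ blocks. If $b>n$, form the matrix polynomial in $O(dn^\omega)\le O(dn^2b^{\omega-2})$ operations, and apply it to $\lceil b/n\rceil$ groups of $n$ vectors. ∎

**Lemma B.3 (Bounded steps).** *On $[0,2^j]$ we have $r_j^2\le\theta_j$, where*

$$
\theta_j=\frac{\rho_j}{\rho_{j+1}}-1=\frac1{(j+1)(j+3)}.
$$

*Every prefix satisfies $\gamma C_P\le1/8$ and $\|M_P\|\le1+2\gamma C_P\le5/4$.*

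*Proof.* We have $|\mathsf T_d|\le1$ on $[-1,1]$ and $\mathsf T_d(1+y)\ge1+d^2y$ for $y\ge0$. Hence $r_j^2\le(j+2)^{-2}\le\theta_j$ on $[0,2^j]$.

It follows that $p_j(x)$ and $1-xp_j(x)$ lie in $[0,1]$ on this interval, which contains the spectrum of $\rho_jB_J$. Step (1) therefore increases $\|w\|$ by at most $\rho_jC_J\|v\|\le2\gamma C_J\|v\|$. The stopping rule gives $C_P\le h+1\le2h=1/(8\gamma)$. ∎

In particular, the acceptance probabilities in Algorithm 2 are at most one.

**Lemma B.4 (Fresh samples).** *Given the history of set-ups, proposals and losses, a proposal made after prefix $P$ is accepted with probability $\|W_P\|_F^2/(1+2\gamma C_P)^2$.*

*Let $\mathcal G_t$ be generated by $L_t$ and by this history up to the accepted proposal of round $t$, excluding that proposal's value. Then*

$$
\bar c_t:=\mathbb E[c_t\mid\mathcal G_t]=\frac{\langle W_t,L_tW_t\rangle}{\|W_t\|_F^2}.
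$$

*Proof.* The nodes below a given node do not change while it remains on the stack. So every proposal equals $(v,M_Pv)$ for the current prefix $P$.

No sample is proposed twice. The index of the next sample depends only on past acceptances and rejections. The values of samples not yet proposed influence neither the plays nor the losses. Thus, given the history and the current loss matrix, $v$ has the sampler's law. The first claim follows from $\mathbb E\|M_Pv\|^2=\|W_P\|_F^2$.

Conditioning on acceptance reweights this law by $\|M_Pv\|^2$. The played vector then has second moment $M_P\widehat XM_P^\top/\|W_P\|_F^2$, which gives the second claim. ∎

## C. Omitted Proofs in Section 4.2.1

### C.1 Proof of Lemma 4.4

We use two published results.

- From a uniformly random start, $O(\varepsilon^{-1/2}\log(n/\zeta))$ Lanczos steps on a positive definite matrix give a Ritz value in $[(1-\varepsilon)\lambda_{\max},\lambda_{\max}]$ with probability at least $1-\zeta$ (Kuczyński & Woźniakowski, 1992).
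- On $[0,s]$, the function $e^{-x}$ has a uniform $\varepsilon$-approximation of degree $O(\sqrt{\max\{s,\log(1/\varepsilon)\}\log(1/\varepsilon)})$ (Sachdeva & Vishnoi, 2014, Theorem 4.1).

Interpolation at Chebyshev nodes constructs a degree-$d$ approximation in $O(d^2)$ operations, losing a factor $O(\log d)$ in the error.

**Set-up.** Run Lanczos on $(T+1)I-Y$ with $\varepsilon=1/(2+2\eta(T+1))$. Locate the Ritz value to within $1/(2\eta)$ by bisection on the tridiagonal matrix. This costs $\widetilde O(n^2\sqrt b)$. With probability at least $1-\zeta$, it yields a number $\sigma\in[\lambda_{\min}(Y)-1/\eta,\lambda_{\min}(Y)]$. Assume this event when bounding the error.

Let $A=e^{-\eta(Y-\sigma I)/2}$. Then $\|A\|_F\ge1/2$, and the spectrum of $\eta(Y-\sigma I)/2$ lies in $[0,(\eta T+1)/2]$. We thus obtain a polynomial $\widehat A$ in $Y$, of degree $\widetilde O(\sqrt b)$, with $\|\widehat A-A\|_F\le\zeta/16$.

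After normalization, $\widehat A$ and $A$ differ by at most $\zeta/4$ in Frobenius norm. By Cauchy–Schwarz,

$$
\big\|\widehat A^2/\|\widehat A\|_F^2-X_\eta(Y)\big\|_1\le\zeta/2 .
$$

**Sampling.** Let $\nu=N(0,\widehat A^2)$, $\varphi(g)=\|g\|^2/\|\widehat A\|_F^2$ and $d\pi=\varphi\,d\nu$. Under $\pi$, the vector $g/\|g\|$ has second moment exactly $\widehat A^2/\|\widehat A\|_F^2$. Its law is the real form of the Scrooge ensemble (Jozsa et al., 1994).

We approximate $\pi$ by an independence Metropolis chain. Draw $g_1,\dots,g_m$ from $\nu$ and start at $g_1$. At step $i\ge2$, move from the current point $g$ to $g_i$ with probability $\min\{1,\|g_i\|^2/\|g\|^2\}$. Output the direction of the final point. If $\widehat A=0$, output a fixed unit vector.

The analysis is the minorization argument of Mengersen & Tweedie (1996). Since $\varphi$ is a convex combination of $\chi_1^2$ variables, $\mathbb E_\nu e^{\varphi/4}\le\sqrt2$ and $\mathbb E_\nu\varphi^2\le3$. For $\Omega=\{\varphi\le s\}$, this gives

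$$
\nu(\Omega^c)\le\sqrt2e^{-s/4},\qquad \pi(\Omega^c)\le\sqrt{3\nu(\Omega^c)}.
$$

Take $s$ large enough that $\pi(\Omega)\ge1/2$, and condition on all $g_i$ lying in $\Omega$. The chain is then reversible for $\pi(\cdot\mid\Omega)$. From every point, its kernel dominates $(\varphi/s)\,\nu(\cdot\mid\Omega)\ge\pi(\cdot\mid\Omega)/(2s)$. The final point is therefore within total variation distance

$$
m\,\nu(\Omega^c)+\pi(\Omega^c)+\big(1-\tfrac1{2s}\big)^{m-1}
$$

of $\pi$. This is at most $\zeta/4$ for suitable $s=O(\log(1/\zeta))$ and $m=O(\log^2(1/\zeta))$. It adds at most $\zeta/2$ to the trace-norm error.

A batch applies $\widehat A$ to $mb$ independent Gaussian vectors, and Lemma B.2 gives its cost. ∎

### C.2 Proof of Lemma 4.5

For an interval $J$ of length $2^j$, define

$$
e_J(W)=\min_U\Big\{f_J(U)+\frac{\|U-W\|_F^2}{\rho_j}\Big\},\qquad \Phi_J(W)=W-\rho_jp_j(\rho_jB_J)(B_JW-C_JV).
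$$

The matrix $W_P$ is obtained from $V$ by applying the maps $\Phi_J$ along the stack, from bottom to top.

**Step 1: one inexact step.** We claim that, for all $U$ and $W$,

$$
e_J(W)+\frac{\|U-\Phi_J(W)\|_F^2}{\rho_j}\le f_J(U)+\frac{\|U-W\|_F^2}{\rho_{j+1}}.\tag{2}
$$

The minimizer defining $e_J(W)$ is $W+D$, where $D=-\rho_j(I+\rho_jB_J)^{-1}(B_JW-C_JV)$. Put $Z=U-W$. Since $f_J$ is convex,

$$
e_J(W)+\frac{\|Z-D\|_F^2}{\rho_j}\le f_J(U)+\frac{\|Z\|_F^2}{\rho_j}.
$$

Let $E=r_j(\rho_jB_J)^2$. Then $0\preceq E\preceq\theta_jI\preceq I$ and $\Phi_J(W)=W+D-ED$. Using $2\langle Z,ED\rangle\le\langle Z,EZ\rangle+\langle D,ED\rangle$ and $E^2\preceq E$, we get

$$
\begin{aligned}
\|U-\Phi_J(W)\|_F^2&=\|Z-D\|_F^2+2\langle Z,ED\rangle-2\langle D,ED\rangle+\|ED\|_F^2\\
&\le\|Z-D\|_F^2+\theta_j\|Z\|_F^2 .
\end{aligned}
$$

Since $(1+\theta_j)/\rho_j=1/\rho_{j+1}$, this proves (2).

**Step 2: dyadic intervals.** Call an interval $J$ of the epoch *aligned* if $|J|=2^j$ and the number of earlier rounds in the epoch is a multiple of $2^j$. If $J$ is aligned and starts at round $s$, we claim that

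$$
\sum_{t\in J}e_t\le e_J(W_s).\tag{3}
$$

For $j=0$ this is the definition of $e_s$, because $\rho_0=2\gamma$.

Let $J$ have level $j+1$ and halves $J',J''$. At the start of $J''$, the stack consists of the stack at round $s$ followed by $J'$. So the tracker equals $\Phi_{J'}(W_s)$. By induction and (2), for every $U$,

$$
\sum_{t\in J}e_t\le e_{J'}(W_s)+f_{J''}(U)+\frac{\|U-\Phi_{J'}(W_s)\|_F^2}{\rho_j}\le f_J(U)+\frac{\|U-W_s\|_F^2}{\rho_{j+1}}.
$$

Minimizing over $U$ gives (3).

**Step 3: prefixes.** The empty prefix is immediate. Otherwise let the stack after $P$ hold $J_1,\dots,J_m$, of levels $j_1>\dots>j_m$. Put $V_0=V$ and $V_i=\Phi_{J_i}(V_{i-1})$. By (2) and (3),

$$
\sum_{t\in J_i}e_t+\frac{\|U-V_i\|_F^2}{\rho_{j_i}}\le f_{J_i}(U)+\frac{\|U-V_{i-1}\|_F^2}{\rho_{j_i+1}}.
$$

The numbers $1/\rho_j$ increase with $j$ and lie in $[1/(2\gamma),1/\gamma]$. Since $j_i+1\le j_{i-1}$, the sum over $i$ telescopes to the stated bound. ∎

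### C.3 Proof of Lemma 4.6

Write $B,C,\Delta$ for $B_P,C_P,\Delta_P$. Let $\mu$ be the probability measure on the spectrum of $B$ defined by $\mu[\phi(x)]=\langle V,\phi(B)V\rangle$. Lemma B.1 and the good set-up give

$$
e^{-\eta\Delta}\le\mu[e^{-\eta x}]+\zeta.\tag{4}
$$

We use twice that $y/(1+y)\le1-e^{-y}$ for $y>-1$.

**Part 1.** Let $u=\mu[\gamma x/(1+\gamma x)]$. Since $\gamma=2\eta$ and $\gamma\Delta\le1/64$, inequality (4) gives

$$
u\le2\mu[1-e^{-\eta x}]\le\gamma\Delta+2\zeta\le1/32 .
$$

Take $U=(I+\gamma B)^{-1}V$. Then $\langle U,V\rangle=1-u$ and

$$
f_P(U)+\frac{\|U-V\|_F^2}\gamma=\frac u\gamma+2Cu\le\frac5{128\gamma}.
$$

Next, drop the nonnegative quadratic term of $f_t$ in the definition of $e_t$. Using $\|W_t\|_F\le5/4$ and $\gamma\le1/16$,

$$
e_t\ge-2c_t(\langle W_t,V\rangle-1)-2\gamma c_t^2\ge-\tfrac58c_t .
$$

Hence $\sum_{t\in P}e_t\ge-5/(64\gamma)$. Lemma 4.5 now gives $\|U-W_P\|_F^2\le15/64<1/4$. Finally,

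$$
\|W_P\|_F\ge\langle W_P,V\rangle\ge1-u-\tfrac12\ge\tfrac{15}{32}.
$$

**Part 2.** Put $s=C+1/\gamma$, so that $\eta s\le9/16$. The right side of Lemma 4.5 equals

$$
\langle U,(B+I/\gamma)U\rangle-2s\langle U,V\rangle+C+s .
$$

Write $z=x-C$, so $z>-s$. The minimum over $U$ is

$$
m=C+s-s^2\mu\Big[\frac1{s+z}\Big]=C+\mu\Big[\frac{sz}{s+z}\Big].
$$

Thus $\sum_{t\in P}e_t\le m$ and $\eta m\le\eta(C+s)\le5/8$. Also,

$$
\frac z{1+\eta z}-\frac{sz}{s+z}=\frac{z^2(1-\eta s)}{(1+\eta z)(s+z)}\ge0 .
$$

It follows that $\eta(m-C)\le\mu[1-e^{-\eta z}]$, and so

$$
\mu[e^{-\eta x}]\le e^{-\eta C}\big(1-\eta(m-C)\big)\le e^{-\eta m}.
$$

By (4) and $e^{5/8}<2$, we have $e^{-\eta\Delta}\le(1+2\zeta)e^{-\eta m}$. Therefore $m\le\Delta+2\zeta/\eta$. Since $1/\eta=32h\le32T$, the last term is at most $1/2$. ∎

### C.4 Proof of Lemma 4.7

Let $C_k$ and $\Delta_k$ denote the values of $C_P$ and $\Delta_P$ for the whole of epoch $k$.

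**Step 1: the good event.** Consider an epoch with a good set-up. While $\Delta_P\le h/4$, Lemmas B.4 and 4.6 show that each proposal is accepted with probability at least $(15/32)^2/(5/4)^2>1/8$.

Since $\frac78e^{1/16}+\frac18e^{-1}<1$, the process $\exp(\mathrm{rej}/16-\mathrm{len})$ is a nonnegative supermartingale until $\Delta_P$ exceeds $h/4$. By Ville's inequality, it exceeds $1/\zeta$ during that time with probability at most $\zeta$. The increment $\Delta_P$ is nondecreasing along prefixes. So, except with probability $\zeta$, the rejection rule ends the epoch only if $\Delta_k>h_k/4$.

Take a union bound over the set-ups and rejection rules of at most $T$ epochs. This gives an event $\mathcal E$ of probability at least $1-2T\zeta$ on which all set-ups are good and

$$
\max\{C_k,4\Delta_k\}\ge h_k\qquad\text{for every }k<K.\tag{5}
$$

We work on $\mathcal E$ from now on.

**Step 2: the loss of an epoch.** Let $z_t=\|W_t\|_F^2\le2$, so that $\langle W_t,L_tW_t\rangle=z_t\bar c_t$. Convexity of $f_t$ gives

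$$
e_t\ge f_t(W_t)-2\gamma\|L_tW_t-c_tV\|_F^2 .
$$

We have $2\langle W_t-V,V\rangle\le z_t-1$. Since $L_t^2\preceq L_t$ and $c_t\le1$, we also have $\|L_tW_t-c_tV\|_F^2\le2z_t\bar c_t+2c_t$. With $\beta_t=(1-4\gamma)z_t$, it follows that

$$
\begin{aligned}
e_t&\ge z_t\bar c_t-c_t(z_t-1)-4\gamma(z_t\bar c_t+c_t)\\
&=c_t-\beta_t(c_t-\bar c_t)-4\gamma(1+z_t)c_t .
\end{aligned}
$$

Over an epoch, the terms $4\gamma(1+z_t)c_t$ sum to at most $12\gamma C_k\le3/2$. Applying part 2 of Lemma 4.6 to every epoch yields

$$
\widehat L\le\sum_{k=1}^K\Delta_k+2K+\Xi.\tag{6}
$$

**Step 3: the number of epochs.** The rates $\eta_k$ decrease, and $F_\eta(0)=0$. By Lemma B.1,

$$
\sum_{k=1}^K\Delta_k\le F_{\eta_K}\Big(\sum_tL_t\Big)\le L^*+32h_K\ln n\le L^*+32(a+K).\tag{7}
$$

Since $h_k\ge k/a$, we have $\sum_{k<K}h_k\ge(K-1)^2/(2a)$. Both $C_k$ and $\Delta_k$ are at most the length of epoch $k$. Thus (5) gives $(K-1)^2\le8aT$. Combining (5) with (7) also gives

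$$
\frac{(K-1)^2}{2a}\le\widehat L+4L^*+128(a+K).
$$

Hence $K=O\big(a+\sqrt{a(\widehat L+L^*)}\big)$. Substituting this and (7) into (6) proves the lemma. ∎

### C.5 Proof of Theorem 4.1

**Regret.** By Lemma 4.7 and the AM–GM inequality, for every $\lambda\in(0,1/4]$ we have, on $\mathcal E$,

$$
R_T\le\Xi+\lambda(\widehat L+L^*)+O(a/\lambda).\tag{8}
$$

Outside $\mathcal E$, we use $R_T-\Xi\le3T$. This contributes at most $6T^2\zeta\le1$ in expectation. Since $\mathbb E\Xi=0$ and $\widehat L=R_T+L^*$,

$$
(1-\lambda)\mathbb ER_T\le2\lambda\mathbb EL^*+O(a/\lambda).
$$

Choose $\lambda=\min\{1/4,\sqrt{a/\mathbb EL^*}\}$.

**Cost of tracking.** The rejection rule limits the total number of proposals to

$$
N_{\rm prop}\le17T+K(16\ln(1/\zeta)+1)=17T+\widetilde O(K).
$$

A queue at level $i$ holds at most $2^i$ pairs, and at most $T/2^i$ nodes of that level are created. So at most $T$ pairs are discarded or left unused at each level.

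A sample passes through at most one node of level $j$. After that, it is either proposed or left at a level $i\le j$. Level $j$ therefore processes at most $N_{\rm prop}+(j+1)T$ pairs, in batches of $2^j$. By Lemma B.2, the total cost is of order

$$
\sum_{j\le\log_2T}\big(N_{\rm prop}+(j+1)T\big)\Big(n^2\sqrt{j+1}\;2^{j(\omega-5/2)}+n^{\omega-1}\Big)=O(n^2T)+\widetilde O(n^2K+n^{\omega-1}T).
$$

Computing the $c_t$, maintaining the cumulative loss and performing at most $T$ merges cost $O(n^2T)$. The coefficients of all $p_j$ are computed once, in $\widetilde O(T)$ operations.

**Cost of warm starts.** The same count shows that the number of samples drawn is at most

$$
N_{\rm prop}+T(1+\log_2T)+\sum_{k\le K}b_k=\widetilde O(T).
$$

Lemma 4.4 applies because $\eta_kT\le aT/k\le ab_k$. Charge each set-up to the first batch of its epoch. Since $b_k\ge T/K$, each sample costs $\widetilde O(n^2(K/T)^{5/2-\omega}+n^{\omega-1})$.

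With $\omega=2.38$, the total cost is

$$
O(n^2T)+\widetilde O\big(n^2K+n^2T(K/T)^{0.12}+n^{1.38}T\big).
$$

This is always $\widetilde O(n^2T)$. On $\mathcal E$ we have $K=\widetilde O(\sqrt T)$, which gives the refined bound. The complement has probability at most $\delta/(128nT)$, so the refined bound also holds in expectation. ∎

## D. Omitted Proofs in Section 4.2.2

*Proof of Theorem 4.2.* Fix $\lambda=\min\{1/4,\sqrt{\ln(n/\delta)/\bar L}\}$. Put $y_t=\beta_tc_t/2\in[0,c_t]$ and $\bar y_t=\mathbb E[y_t\mid\mathcal G_t]$. Convexity gives $\mathbb E[e^{\lambda y_t}\mid\mathcal G_t]\le\exp((e^\lambda-1)\bar y_t)$. By Markov's inequality, with probability at least $1-\delta/2$,

$$
\lambda\sum_ty_t-(e^\lambda-1)\sum_t\bar y_t\le\ln(2/\delta).
$$

Since $1-\lambda/2\le\lambda/(e^\lambda-1)\le1$, this implies

$$
\Xi=2\sum_t(y_t-\bar y_t)\le\lambda\widehat L+\frac{2\ln(2/\delta)}\lambda .
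$$

Combine this with (8). With probability at least $1-\delta$,

$$
(1-2\lambda)R_T\le3\lambda L^*+O\big(\ln(n/\delta)/\lambda\big).
$$

When $L^*\le\bar L$, the choice of $\lambda$ gives the claim. ∎

## E. Omitted Proofs in Section 4.2.3

Put $N=(q+1)T$ and $\kappa=T/N$, so that $N/n\le2^{-16}\kappa^2$. Let $G\in\mathbb R^{(n-T)\times n}$ have i.i.d. $N(0,1/n)$ entries.

We use standard facts about the operator norm of an $m\times m'$ standard Gaussian matrix (Davidson & Szarek, 2001). Its mean is at most $\sqrt m+\sqrt{m'}$, and its variance is at most one. It exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

### E.1 An offline lower bound

**Lemma E.1.** *Suppose a randomized algorithm adaptively chooses orthonormal vectors $y_1,\dots,y_N$ and receives $G^\top Gy_j$ after each choice. With probability at least $3/4$, every orthonormal family $w_1,\dots,w_T$ in their span satisfies*

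$$
\sum_{t=1}^T\|Gw_t\|^2\ge\kappa^2T/64 .
$$

*Proof.* Condition on the algorithm's random bits.

**Step 1: a triangular form.** At step $j$, reveal $Gy_j$. Let $u_j$ be the direction of its component orthogonal to $u_1,\dots,u_{j-1}$, and reveal $G^\top u_j$ as well. The revealed vectors determine the answer, because

$$
G^\top Gy_j=\sum_{i\le j}\langle u_i,Gy_j\rangle\,G^\top u_i .
$$

Let $P_j$ and $Q_j$ project onto the orthogonal complements of $u_1,\dots,u_j$ and of $y_1,\dots,y_j$, respectively. We claim that after step $j$, the block $P_jGQ_j$ is conditionally a Gaussian matrix of entry variance $1/n$ on these complements, and the rest of $G$ is known.

Assume the claim for $j-1$. The vector $y_j$ is determined by the past, and $P_{j-1}Gy_j$ is conditionally independent of $P_{j-1}GQ_j$. The former determines $u_j$. Given $u_j$, the latter splits into the independent parts $u_j^\top GQ_j$ and $P_jGQ_j$. This proves the claim.

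Let $Q=[y_1,\dots,y_N]$ and $R_{ij}=u_i^\top Gy_j$. Then $R$ is upper triangular, and $\|GQ\alpha\|=\|R\alpha\|$ for all $\alpha$. The induction also shows that:

- $R_{jj}\ge0$ and $nR_{jj}^2\sim\chi^2_{n-T-j+1}$;
- $g_i=Q_iG^\top u_i$ has law $N(0,Q_i/n)$, given everything revealed before it.

Write $R=D+S$, with $D$ diagonal and $S$ strictly upper triangular. Then $S=\Gamma^\top Q$ for $\Gamma=[g_1,\dots,g_N]$.

**Step 2: estimates for $S$ and $D$.** Let $\tilde g_i=g_i+(I-Q_i)\xi_i$, where the $\xi_i\sim N(0,I/n)$ are independent of everything else. The $\tilde g_i$ are i.i.d. $N(0,I/n)$. The matrix $\widetilde\Gamma$ with these columns satisfies $\mathbb E[\widetilde\Gamma\mid G]=\Gamma$. By Jensen's inequality,

$$
\mathbb E(\|S\|-1)_+\le\mathbb E(\|\widetilde\Gamma\|-1)_+\le2\sqrt{N/n}\le\kappa/128 .
$$

Also, $\mathbb E(R_{jj}-1)^2\le\mathbb E(R_{jj}^2-1)^2\le2/n+4N^2/n^2$. Summing gives $\mathbb E\|D-I\|_F^2\le6\cdot2^{-16}\kappa^2T$. By Markov's inequality, with probability at least $3/4$,

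$$
\|S\|\le1+\kappa/16,\qquad \|D-I\|_F\le\kappa\sqrt T/16 .
$$

**Step 3: few small singular values.** Work on this event. Put $\varrho=1-\kappa/4$ and $S'=\varrho S/\max\{1,\|S\|\}$. Then $\|S'\|\le\varrho$ and $\|S-S'\|\le5\kappa/16$.

The matrix $Z=(I+S')^{-1}$ is triangular with unit diagonal, and $S'Z=I-Z$. Hence

$$
(1-\varrho^2)\|Z\|_F^2\le\|Z\|_F^2-\|I-Z\|_F^2=2\operatorname{tr}Z-N=N .
$$

This gives $\|Z\|_F^2\le4N/\kappa=4T/\kappa^2$.

Write $[w_1,\dots,w_T]=QA$, where $A^\top A=I$. By Cauchy–Schwarz,

$$
T=\operatorname{tr}\big(A^\top Z(I+S')A\big)\le\|Z\|_F\,\|(I+S')A\|_F .
$$

So $\|(I+S')A\|_F\ge\kappa\sqrt T/2$, and

$$
\|GQA\|_F=\|RA\|_F\ge\kappa\sqrt T\Big(\frac12-\frac5{16}-\frac1{16}\Big)=\frac{\kappa\sqrt T}8 .\qquad∎
$$

### E.2 Proof of Theorem 4.3

**The adversary.** Let $H=G^\top G/\max\{9,\|G\|^2\}$. After the play $x_t$, choose by a fixed rule a unit vector $w_t$ orthogonal to $w_1,\dots,w_{t-1}$, such that $x_t\in\operatorname{span}(w_1,\dots,w_t)$. Let $\Pi_t$ project onto this span, with $\Pi_0=0$. The losses are

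$$
L_t=\Pi_{t-1}+(I-\Pi_{t-1})H(I-\Pi_{t-1}).
$$

They satisfy Assumption 3.1. The kernel of $G$ has dimension at least $T$, so it contains a unit vector orthogonal to $w_1,\dots,w_{T-1}$. Every $L_t$ annihilates this vector, and therefore $L^*=0$.

With $\alpha_t=\langle x_t,w_t\rangle$, the learner pays

$$
c_t=1-\alpha_t^2+\alpha_t^2\,w_t^\top Hw_t\ge w_t^\top Hw_t.\tag{9}
$$

**The simulation.** Simulate the game with $G^\top G/9$ in place of $H$. If the answers become inconsistent with valid losses, extend the learner arbitrarily within its budget. The simulation agrees with the real game when $\|G\|\le3$, which has probability at least $1-e^{-n/2}\ge3/4$.

After each play, query $G^\top Gw_t$. This determines $c_t$. Given these answers, one query $G^\top Gy$ determines $L_sy$ for all past rounds $s$, so it answers one query of the learner.

The simulation thus makes at most $N$ queries, and their span contains $w_1,\dots,w_T$. By Gram–Schmidt and padding, we may take them to be exactly $N$ orthonormal vectors.

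Lemma E.1 and (9) now show that $R_T\ge\kappa^2T/576$ with probability at least $1/2$. Since $R_T\ge0$ always and $\kappa=1/(q+1)$, the theorem follows. ∎
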